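\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cT}{\mathcal{T}}

\title{Rounding Fractional Prunings for Prediction on a Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nan, Wang and Saligrama that their
integer program for pruning a random forest (RF) with shared feature costs is
solved exactly by its LP relaxation. Given a fractional solution, we cut each
root-to-leaf path at its first node of positive weight and round the feature
usage variables down. Tight constraints stay tight, so an optimal solution
stays optimal. Whereas the original proof goes through network matrices and
total unimodularity, ours checks the constraints as they are written. It covers
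every linear objective and shows that all extreme points are integral. The same
rounding also gives a self-contained proof of total unimodularity.
\end{abstract}

\section{Introduction}
In applications such as web search, a classifier pays for each feature it
reads at prediction-time. A RF can be made cheaper by pruning, but its trees
cannot be treated separately: an example pays for a feature once, however many
trees use it. Nan, Wang and Saligrama \cite{NWS} model this joint pruning
problem as a 0-1 integer program. Their main result \cite[Theorem 3.2]{NWS} is
that its LP relaxation has integral optimal solutions, which puts optimal
pruning in polynomial time.

We prove this theorem by one rounding step. Our approach rests on two
observations:\\
({\bf i}) For each example and feature, a tree divides one unit of weight
between stopping before the feature is read and reading it. If the first part
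is rounded up and the second is rounded down, they still add up to one.\\
({\bf ii}) The trees interact only through comparisons between usage
variables. Rounding all of these down respects the comparisons, so a forest is
no harder than a single tree.

\medskip\noindent
{\bf Related Work:} Sherali, Hobeika and Jeenanunta \cite{SHJ} showed that
pruning one tree without feature costs is a totally unimodular problem. The only
proof we know of the forest theorem is that of \cite{NWS}, which first appeared
in \cite{NWS0}. It has four steps. It attaches fictitious children to the trees,
converts the equalities to network form by Proposition 3 of \cite{SHJ}, applies
the Ghouila-Houri criterion to the coupled system, and invokes integrality of
totally unimodular systems (see \cite{NW} for the last two
tools).\footnote{The criterion requires a suitable partition of every subset of
the rows, and the printed proof gives one only for the full set. Restricting that
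partition does not suffice: with three trees, the first and third coupling rows
for a pair $(k,i)$ lie in the same part, and both have $-1$ in column $w_{k,i}$.
The conclusion is nevertheless correct; see the Appendix.}
Our proof needs none of these steps.

The ideas behind our rounding are classical. In terms of cumulative sums along
paths, the constraints become comparisons between pairs of variables, as in
Picard's closure problem \cite{Picard} and Stanley's order polytope
\cite{Stanley}. Bertsimas, Teo and Vohra \cite{BTV} prove integrality of such
polyhedra, including that of minimum cut, by rounding at a common random
threshold. Our rule corresponds to fixing the threshold at one. That rounding
down preserves tight difference constraints is folklore, and the perturbation
in the proof of Theorem~\ref{thm:main} is standard. Our contribution is to see
that these ideas apply to the pruning program and to carry them out in its
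original variables, with no change of coordinates and no averaging over
thresholds. We use no result of the cited works.

\section{Pruning with Shared Feature Costs}
In this section we recall the program of \cite{NWS}. We are given $N$ examples,
$K$ features and rooted decision trees $\cT_1,\dots,\cT_T$ with disjoint node
sets. For a node $h$, let $p(h)$ be the path from the root of its tree to $h$,
including both ends. Let $K_{t,i}$ be the set of features that example $i$ meets
in $\cT_t$. For $k\in K_{t,i}$, let $u_{t,k,i}$ be the node where it first meets
feature $k$.

\medskip\noindent
{\bf Variables:} The \emph{node variable} $z_h$ indicates that $h$ is a leaf
after pruning. The \emph{usage variables} $w^{(t)}_{k,i}$ and $w_{k,i}$ indicate
that example $i$ uses feature $k$ in tree $t$ and in the forest, respectively.
We write $v$ for the vector of all variables and abbreviate
\[
s_h=\sum_{u\in p(h)}z_u .
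\]

\noindent
{\bf The program:} Let $n_h$ be the number of examples reaching $h$, let $e_h$
be the number misclassified there, and let $d_h$ be the depth of $h$. Given
feature costs $c_k$ and a tradeoff parameter $\lambda$, the program {\bf (IP)}
minimizes
\[
\frac1{NT}\sum_h e_hz_h+\frac{\lambda}{N}
\Big(\sum_{k,i}c_kw_{k,i}+\sum_h n_hd_hz_h\Big)
\]
over 0-1 vectors $v$ satisfying
\begin{align}
s_h&=1 &&\text{for every leaf $h$ of every tree},\label{c1}\\
w^{(t)}_{k,i}+s_{u_{t,k,i}}&=1 &&\text{for all $t,i$ and $k\in K_{t,i}$},\label{c2}\\
w^{(t)}_{k,i}&\le w_{k,i} &&\text{for all $t,k,i$}.\label{c3}
\end{align}
The LP relaxation allows each variable to range over $[0,1]$. Its feasible set
$P$ is compact. It is also nonempty: set $z_h=1$ at each root and all other
variables to $0$. Hence every linear objective attains its minimum on $P$.

\section{Rounding a Fractional Pruning}
In this section we turn any $v\in P$ into a 0-1 vector $\bar v$ and show that
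this preserves optimality.

\medskip\noindent
{\bf Rounding rule:} Replace every usage variable $w$ by
$\bar w=\lfloor w\rfloor$, and set
\[
\bar z_h=\begin{cases}
1&\text{if $z_h>0$ and $z_u=0$ for every other $u\in p(h)$},\\
0&\text{otherwise.}
\end{cases}
\]
Call a constraint \emph{tight} at a point if it holds there with equality. The
bounds $0$ and $1$ on the variables count as constraints.

\begin{lemma}\label{lem:round}
If $v\in P$, then $\bar v\in P$, and every constraint tight at $v$ is tight at
$\bar v$.
\end{lemma}

\begin{proof}
On a path $p(h)$ the rule selects the first node of positive weight, if there
is one, and no other node. So the rounded sum $\bar s_h$ is $1$ if $s_h>0$ and
$0$ if $s_h=0$. This gives \eqref{c1}.

Each constraint \eqref{c2} has the form $w+s=1$. If $s=0$, then $w=1$ and it
rounds to $1+0=1$. If $s>0$, then $0\le w<1$ and it rounds to $0+1=1$.

For \eqref{c3}, rounding both sides down preserves both $\le$ and $=$.

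For the bounds, $\bar v$ is a 0-1 vector, zeros remain zeros, and usage
variables equal to $1$ remain $1$. If $z_h=1$, then \eqref{c1} for a leaf at or
below $h$ forces the other variables on $p(h)$ to vanish, so $\bar z_h=1$.
\end{proof}

The lemma lets us move from $v$ directly away from $\bar v$ without leaving
$P$. Table~\ref{tab:ex} shows an example, and the main result follows at once.

\begin{table}[ht]
\centering
\begin{tabular}{|l|ccccc|cc|}
\hline
 & $z_1$&$z_2$&$z_3$&$z_4$&$z_5$&$w_{1,1}$&$w_{2,1}$\\ \hline
$v$                    &0&1&1/3&2/3&2/3&1&2/3\\
$\bar v$               &0&1&1  &0  &0  &1&0\\
$v+\frac12(v-\bar v)$  &0&1&0  &1  &1  &1&1\\ \hline
\end{tabular}
\caption{Rounding on the five-node tree of \cite{NWS}. Root 1 tests feature 1
and has children 2 and 3. Node 3 tests feature 2 and has children 4 and 5. The
only example goes to node 4, and $w^{(1)}_{k,1}=w_{k,1}$ in each row. All three
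rows are feasible.}
\label{tab:ex}
\end{table}

\begin{theorem}\label{thm:main}
The LP relaxation of {\bf (IP)} has integral optimal solutions. More precisely,
for any linear objective, if $v$ is optimal over $P$ then so is $\bar v$.
Moreover, every extreme point of $P$ is integral.
\end{theorem}

\begin{proof}
Let $v\in P$ and put $v'=v+\varepsilon(v-\bar v)$. By Lemma~\ref{lem:round},
the constraints tight at $v$ are tight at $v'$. The finitely many others are
strict at $v$, so they hold at $v'$ for small $\varepsilon>0$. Thus
\[
v=\frac{1}{1+\varepsilon}\,v'+\frac{\varepsilon}{1+\varepsilon}\,\bar v
\qquad\text{with } v',\bar v\in P .
\]
If $v$ is optimal, neither $v'$ nor $\bar v$ costs less than $v$, so both cost
exactly as much as $v$. If $v$ is an extreme point, then $v=\bar v$.
\end{proof}

\subsection{Discussion \& Concluding Comments}
({\bf i}) \textsc{Generality}. The proof places no condition on the signs of
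the costs, the number of children of a node, or the position of the nodes
$u_{t,k,i}$. It also allows any further comparisons between usage variables,
such as those needed to charge once for a group of features.\\
({\bf ii}) \textsc{Fractional optima}. When prunings tie, the relaxation also has
fractional optimal solutions. Our rule converts any exact optimum into an
optimal pruning in one pass over the variables, without looking at the
objective.\\
({\bf iii}) \textsc{Total unimodularity}. In \cite{NWS} the theorem is derived
from the assertion that the constraint matrix is totally unimodular. We did not
need this property, but it too follows from our rounding, as the Appendix shows.

\section{Appendix}
\subsection{Total Unimodularity by Rounding}
Let $A$ be the coefficient matrix of \eqref{c1}--\eqref{c3}, with \eqref{c3}
written as $w^{(t)}_{k,i}-w_{k,i}\le0$, together with one unit row for each
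variable.

\begin{theorem}
Every square submatrix of $A$ has determinant $0$, $1$ or $-1$.
\end{theorem}

\begin{proof}
Extend the rounding rule from $P$ to all real vectors $v$ by
\[
\bar z_h=\lceil s_h\rceil-\lceil s_h-z_h\rceil,\qquad
\bar w=\lfloor w\rfloor=-\lceil -w\rceil .
\]
Here $s_h-z_h$ is the path sum at the parent of $h$, or $0$ if $h$ is a root.
The sum along $p(h)$ therefore telescopes to $\bar s_h=\lceil s_h\rceil$. It
follows that each row $a$ of $A$ satisfies $av=\alpha-\beta$ and
$a\bar v=\lceil\alpha\rceil-\lceil\beta\rceil$, where
\[
\begin{array}{c|ccccc}
\text{row}&\eqref{c1}&\eqref{c2}&\eqref{c3}&\text{unit row of }z_h&\text{unit row of }w\\ \hline
\alpha&s_h&s_{u_{t,k,i}}&-w_{k,i}&s_h&0\\
\beta&0&-w^{(t)}_{k,i}&-w^{(t)}_{k,i}&s_h-z_h&-w
\end{array}
\]
When $\alpha-\beta$ is an integer, it equals
$\lceil\alpha\rceil-\lceil\beta\rceil$. Hence
\begin{equation}\label{keep}
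av\in\mathbb Z\quad\Longrightarrow\quad a\bar v=av .
\end{equation}

We finish with the integral-inverse argument of Veinott and Dantzig \cite{VD}.
Let $B$ be a nonsingular square submatrix with rows $I$ and columns $J$, and let
$b\in\mathbb Z^I$. Set $v_J=B^{-1}b$ and $v=0$ outside $J$. By \eqref{keep} for
the unit rows, $\bar v=0$ outside $J$. By \eqref{keep} for the rows in $I$, we
then have $B\bar v_J=b$. So $B^{-1}b=\bar v_J$ is integral for every integral
$b$, and $B^{-1}$ is an integer matrix. The integers $\det B$ and $\det B^{-1}$
have product $1$, so $\det B=\pm1$.
\end{proof}

\end{document}
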